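# Offline Stochastic Shortest Path: The Higher-Order Term and the Price of Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

For offline stochastic shortest path (SSP) with $S$ states, $n$ trajectories, concentrability $C$ and optimal cost at most $B$, Yin, Chen, Wang and Wang (2022) identified the leading error term $B\sqrt{SC/n}$. They asked whether the higher-order term can be freed of the optimal policy's hitting time $T$. We determine this term up to logarithms for learners that return a stationary policy and are handed a proper policy of cost at most $\widetilde B$. It is
$$\widetilde B\,\min\{S,T\}\,\frac{SC}{n}.$$
The horizon can therefore be removed, but only in exchange for a second factor of $S$. The extra factor disappears if the returned policy has one bit of memory, or if the value function of the given policy is known. We also obtain the rate when that value function is known approximately. Our upper bound keeps the instance-dependent leading term of Yin et al. and holds at every sample size.

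## 1 Introduction

In offline SSP, a learner reads logged trajectories that end at a goal, and must then propose a cheap way of reaching that goal. Yin et al. (2022) gave the first statistical theory of this task. Their algorithm returns a stationary policy whose error has leading term $\widetilde O(B\sqrt{SC/n})$, and they proved a lower bound of the same order.

The rest of their guarantee is much larger. Both the $\widetilde O(1/n)$ remainder and the required sample size grow polynomially in $T$ and in $1/d_m$, where $d_m$ is the smallest positive occupancy of the behavior policy. Their Section 7.2 asks for a *horizon-free* bound, meaning one with at most logarithmic dependence on $T$. Their Section 7.1 considers a learner that also holds some proper policy, such as the one currently deployed. We call it the *baseline*.

**Why should the learner hold a baseline?** Without one, a two-state example already rules out horizon-free bounds (Section 6.1). With one, the natural plan is to act on the data where they are plentiful and to follow the baseline elsewhere. However, a stationary policy cannot remember that it has handed over control. The baseline may lead back to a state where the learned actions resume, and the resulting loop can cost far more than either policy alone. We show that no learner avoids this effect, and we determine its size.

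**Our contributions.** Let $H=\min\{S,T\}$, and suppose the baseline's value function is known to within $G$. Knowing only the bound $\widetilde B$ corresponds to $G=\widetilde B$.

- We prove that every learner returning a stationary policy, randomized or not, has error $\widetilde\Omega(\min\{\widetilde B,(\widetilde B+GH)SC/n\})$ on some instance (Theorem 4.1). This holds with three actions, and even for data collected by the optimal policy.
- We give a value iteration algorithm that attains this term (Theorem 3.1). Its guarantee does not involve $d_m$, the minimum cost, or the lengths of the logged trajectories.
- Under mild conditions on the parameters, the minimax error is therefore (Corollary 4.2)
$$\widetilde\Theta\Big(\min\Big\{\widetilde B,\; B\sqrt{\frac{SC}{n}}+(\widetilde B+GH)\frac{SC}{n}\Big\}\Big).\tag{1}$$
- With one bit of memory, the term $GH$ can be deleted from the upper bound (Theorem 3.2).

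### 1.1 Related works

**Learning in SSP.** The online regret bounds of Tarbouriech et al. (2021) and Xu et al. (2026) have a lower-order term quadratic in $S$, for which those papers give no matching lower bound. Chen et al. (2023) show that identifying a good policy online can take exponentially many samples, by placing a combination lock behind a rare transition. They restore tractability with an action that reaches the goal at a fixed price. Such an action cannot create loops, so it corresponds to our one-bit policies. Our construction also contains a lock, but only of logarithmic depth.

**Offline RL.** Single-policy concentrability was studied by Rashidinejad et al. (2021). For discounted and finite-horizon problems, Li et al. (2024) attain the minimax rate with no burn-in, so nothing like the term $GH$ arises there. Closest in spirit to our lower bound is the work of Zurek et al. (2025). They show that average-reward learning needs data on how to recover from transient states. Our learner is given a way to recover, and the difficulty lies in combining it with the learned policy. Following a baseline where data are scarce is the idea of Laroche et al. (2019), who treat discounted problems.

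**Techniques we borrow.** We use the monotone bonus of Zhang et al. (2021), a variant of the leave-one-out argument of Agarwal et al. (2020), and sample splitting as in Li et al. (2024). The unseen-state argument in our lock follows Rajaraman et al. (2020). Comparing a Markov chain with its symmetrized electrical network is classical; see Gaudillière and Landim (2014).

## 2 Problem setup

**Stochastic shortest path.** There are $S$ states forming a set $\mathcal S$, $A$ actions, an initial state $s_{\rm init}$, and an absorbing cost-free goal $g\notin\mathcal S$. Playing $(s,a)$ produces a cost in $[0,1]$ with mean $c(s,a)$, and a next state with law $P_{s,a}$. Value functions vanish at $g$.

For a stationary policy $\pi$, let $c^\pi$ and $P^\pi$ be its mean costs and transition kernel. Let $V^\pi(s)$ and $T^\pi_s$ be the expected total cost and expected time to reach $g$ from $s$. The policy is *proper* if every $T^\pi_s$ is finite. Let $d^\pi(s,a)$ be the expected number of plays of $(s,a)$ starting from $s_{\rm init}$.

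**The offline task.** The learner sees $n\ge2$ independent trajectories from $s_{\rm init}$ to $g$, generated by an unknown proper stationary policy $\mu$. The error of its output $\widehat\pi$ is
$$\mathrm{err}(\widehat\pi)=V^{\widehat\pi}(s_{\rm init})-V^\star(s_{\rm init}).$$

### 2.1 Assumptions

**Assumption 2.1 (Positive costs).** $c(s,a)>0$ for all $s\in\mathcal S$ and all $a$.

Together with the properness of $\mu$, this ensures that a deterministic proper optimal policy exists (Bertsekas and Tsitsiklis, 1991).

**Assumption 2.2 (Optimal policy).** Some deterministic optimal policy $\pi^\star$ satisfies $\|V^\star\|_\infty\le B$, $\max_sT_s^{\pi^\star}\le T$ and $d^{\pi^\star}\le Cd^\mu$. Here $B,C\ge1$ and $T$ is an integer.

**Assumption 2.3 (Baseline).** The learner is given a stationary policy $\pi_0$, a vector $v\ge0$, and numbers $\widetilde B\ge1$ and $G\in[0,\widetilde B]$ such that
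$$v(s)\le V^{\pi_0}(s)\le\min\{v(s)+G,\widetilde B\}\qquad\text{for all }s\in\mathcal S.$$

The pair $(v,G)$ records the outcome of any earlier evaluation of $\pi_0$. If there was none, take $v=0$ and $G=\widetilde B$.

**Some notation.** Write $d^\star_s=d^{\pi^\star}(s,\pi^\star(s))$ and $d^\mu_s=d^\mu(s,\pi^\star(s))$. Let $\sigma_s^2$ be the variance of the cost plus $V^\star$ at the next state, when $(s,\pi^\star(s))$ is played. Let $h(s,a)$ be the probability that a trajectory of $\mu$ contains $(s,a)$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithms of $S,A,n,T,\widetilde B$.

## 3 Offline learning with a baseline

The algorithm is pessimistic value iteration with one change: a value that crosses a threshold jumps to a level $G$ above that threshold. For $\delta\in(0,1)$, set
$$r=\lceil\log_2(16nT)\rceil,\qquad \bar H=\min\{S,rT\},\qquad \Lambda=2\widetilde B+48G\bar H,$$
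$$M=n^2T^2,\qquad \iota=\log(8S^2AM/\delta).$$
Let $\mathrm{up}(q)$ be $q$ rounded up to a multiple of $\Lambda/M$, and define the nondecreasing map
$$\Phi_s(q)=\begin{cases}\mathrm{up}(q)&\text{if }\mathrm{up}(q)\le\Lambda+v(s),\\ \Lambda+v(s)+G&\text{otherwise.}\end{cases}$$

**Algorithm 1 (Gap-PVI).**

1. Form two disjoint batches of $\lfloor n/2\rfloor$ trajectories. Let $N_1(s,a)$ and $N_2(s,a)$ count the plays of $(s,a)$ in each.
2. If at least $36\iota$ trajectories of the first batch contain $(s,a)$, set $m(s,a)=\min\{\lceil N_1(s,a)/3\rceil,M\}$. Otherwise set $m(s,a)=0$. If $m(s,a)>N_2(s,a)$ for some pair, return $\pi_0$.
3. If $m(s,a)=0$, set $Q_{s,a}\equiv\infty$. Otherwise take the first $m(s,a)$ outcomes $(c_i,s_i')$ of $(s,a)$ in the second batch. Let $\bar z$ and $\widehat\sigma^2$ be the empirical mean and variance of $z_i=c_i+V(s_i')$. With $\beta=\iota/m(s,a)$, set
$$Q_{s,a}(V)=\bar z+\max\{2\widehat\sigma\sqrt\beta,\,20\Lambda\beta\}+25\Lambda\beta.$$
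4. Starting from $V=0$, iterate $(\mathcal TV)(s)=\Phi_s(\min_aQ_{s,a}(V))$ until reaching a fixed point $\bar V$.
5. Let $K=\{s:\mathrm{up}(\min_aQ_{s,a}(\bar V))\le\Lambda+v(s)\}$. Return the policy $\widehat\pi$ that minimizes $Q_{s,a}(\bar V)$ on $K$ and equals $\pi_0$ elsewhere.

Step 4 ends within $3SM$ sweeps. Neither $B$ nor $C$ is an input.

**Theorem 3.1 (Stationary policies).** *Under Assumptions 2.1–2.3, with probability at least $1-\delta$, the output of Algorithm 1 is proper and*
$$\mathrm{err}(\widehat\pi)\le c_0\sum_{s:\,d^\star_s>0}d_s^\star\sqrt{\frac{\sigma_s^2\,\iota}{n\,d_s^\mu}}+c_0(\widetilde B+G\bar H)\frac{SC\iota}{n},\tag{2}$$
*where $c_0$ is a universal constant. The sum is at most $B\sqrt{3SC\iota/n}$.*

**On the horizon.** The first term is the leading term in Theorem 4.1 of Yin et al. (2022), up to a constant and the choice of logarithm. Since $\bar H\le S$, the bound is horizon-free in their sense.

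**Theorem 3.2 (One bit of memory).** *Suppose Assumptions 2.1 and 2.2 hold and $\|V^{\pi_0}\|_\infty\le\widetilde B$, with $\widetilde B\ge1$. Run Algorithm 1 with inputs $v=0$ and $G=0$. Follow its output until the first visit to a state outside $K$, and follow $\pi_0$ forever after. With probability at least $1-\delta$, this policy satisfies (2) with $G=0$.*

Both theorems are proved in Appendix C.

## 4 Minimax lower bound

Our main result says that the term $GH$ cannot be avoided.

**Theorem 4.1.** *Let $A\ge3$, $C\ge1$, $\widetilde B\ge4$ and $0\le G\le\widetilde B$. Put $H=\min\{S,T\}$ and $D=\lceil\log_{4/3}(8\widetilde BH)\rceil$, and assume $H\ge3D$. Fix any $n$ and any learner that returns a stationary policy, where both the learner and the policy may be randomized. There is an instance satisfying Assumptions 2.1–2.3 with $B=1$ on which, with probability at least $3/8$,*
$$\mathrm{err}(\widehat\pi)\ge\min\Big\{\frac{\widetilde B}{8},\ \frac{(\widetilde B+GH)\,SC}{10^4\,D\,n}\Big\}.$$

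Define the *minimax error* as the infimum of those $\epsilon$ for which some such learner achieves $\mathrm{err}\le\epsilon$ with probability at least $0.9$ on every instance satisfying Assumptions 2.1–2.3.

**Corollary 4.2.** *If in addition $C\ge2$ and $4\le B\le\min\{\widetilde B,T\}$, the minimax error is (1).*

Both results are proved in Appendix D.

**On the number of states.** Take $G=\widetilde B$ and $T\ge S$. Error $\widetilde B/10$ then requires $\widetilde\Theta(S^2C)$ trajectories for a stationary policy, whereas $\widetilde O(SC)$ suffice with one bit of memory. Even when $B=\widetilde B$, the square-root term in (1) dominates only once $n$ is of order $S^3C$.

**On evaluating the baseline.** Evaluating $\pi_0$ to within a constant fraction of $\widetilde B$ does not change the rate. The price of stationarity vanishes when the accuracy reaches order $\widetilde B/H$ at every state. Coverage of $\pi_0$ from $s_{\rm init}$ is no substitute: for $C\ge2$, our hard instances satisfy $d^{\pi_0}\le2d^\mu$.

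## 5 Sketch of the analysis

**Where the factor $H$ comes from.** The hard instance contains a corridor $x_1,\dots,x_L$, with $L$ of order $H$. State $x_j$ has a level $u_j=u_1+(j-1)b$, where $u_1$ is of order $\widetilde B$ and $b$ is of order $G$. Moving forward is almost free. It leads to $x_{j+1}$ with probability $u_j/u_{j+1}$, and otherwise to the goal. At the end lies a lock that the data do not fully reveal.

A policy with memory walks to the lock and then follows the baseline, losing about $\widetilde B u_1/u_L$. A stationary policy must either keep failing at the lock or hand over at some $x_k$. With probability $1/2$, the baseline at $x_k$ charges $b$ and steps back to $x_{k-1}$, where the policy moves forward again. Each round of this loop ends with probability $b/u_k$, so the loop costs $u_k$.

The state $x_k$ is reached with probability $u_1/u_k$. The loss is therefore about $\widetilde B$ wherever the handover occurs. This is $u_L/u_1$ times the loss with memory.

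The upper bound rests on two lemmas.

**Lemma 5.1 (Splicing across a gap).** *Suppose Assumptions 2.1 and 2.3 hold. Let $\Lambda\ge0$, and let $\pi$ be a stationary policy equal to $\pi_0$ outside $K\subseteq\mathcal S$. Suppose a vector $V\ge0$ satisfies*
$$c^\pi+P^\pi V\le V\le\Lambda+v\ \text{ on }K,\qquad V\ge\Lambda+v+G\ \text{ on }\mathcal S\setminus K.$$
*Then $\pi$ is proper and $V^\pi\le V$.*

The gap tells the learner which of $V$ and $\Lambda+V^{\pi_0}$ is smaller at each state, although $V^{\pi_0}$ is unknown. We show that a gap can be opened cheaply once $\Lambda$ is of order $GS$, by a pigeonhole argument, or of order $GrT$, by exponential weighting in time.

**Lemma 5.2 (From occupancy to hitting probability).** *Along a trajectory $(s_t,a_t)$ of $\pi^\star$ from $s_{\rm init}$,*
$$\mathbb E\Big[\max_{t:\,s_t\ne g}\frac1{h(s_t,a_t)}\Big]\le4SC.$$

A large $d^\mu(s,a)$ can come from rare, long trajectories, so it does not ensure that $(s,a)$ appears in the data. Lemma 5.2 shows that $\pi^\star$ seldom meets such pairs. This is what removes $d_m$ from the bound.

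## 6 Discussions

### 6.1 Learning without a baseline

Take two states $s_{\rm init},y$, two actions, and a uniform $\mu$. At $s_{\rm init}$, both actions cost $1$ and lead to $y$ with probability $1/(2n)$, and otherwise to $g$. At $y$, one action costs $1/n$ and reaches $g$ with probability $1/n$, and otherwise stays. The other action costs $1$ and always stays. Then $B=C=2$ are valid bounds and $d_m=1/2$.

With probability at least $1/2$, the data miss $y$. So for one of the two labelings of its actions, with probability at least $1/4$, the learner gives the bad action weight at least $1/2$. In that case $V^{\widehat\pi}(y)\ge n+1$ and $\mathrm{err}(\widehat\pi)\ge1/2$. Since $T=n$, no horizon-free guarantee for stationary policies is possible without a baseline, even one that depends on $d_m$.

### 6.2 Future directions

Our bounds match only up to logarithms, and the hard instances use small positive costs. We do not know the rate when all costs are bounded below by a constant. The case $\pi_0=\mu$ is also open.

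## 7 Conclusion

For offline SSP with a baseline, the higher-order term of the minimax error over stationary policies is $(\widetilde B+G\min\{S,T\})SC/n$, up to logarithms. The minimum occupancy can be removed from the guarantee of Yin et al. at no cost. Removing the hitting time requires a further factor of $S$, an accurate evaluation of the baseline, or memory.

## Appendix A. Comparison and splicing

**Lemma A.1.** *Let $\pi$ be stationary, and let $F\ge0$ be a finite vector with $F(g)=0$.*

1. *If $F\ge c^\pi+P^\pi F$, then $V^\pi\le F$ and $\pi$ is proper.*
2. *If $F\le c^\pi+P^\pi F$, then $V^\pi\ge F$.*

*Proof.* Costs are positive, so $V^\pi(s)<\infty$ implies $T^\pi_s<\infty$. Iterating the first inequality gives part 1. Iterating the second gives
$$F(s)\le V^\pi(s)+\|F\|_\infty\,\mathbb P_s(s_t\ne g).$$
The last term tends to zero whenever $V^\pi(s)$ is finite. ∎

*Proof of Lemma 5.1.* Let $U=\min\{V,\Lambda+V^{\pi_0}\}$. By Assumption 2.3, $U=V$ on $K$ and $U=\Lambda+V^{\pi_0}$ on $\mathcal S\setminus K$.

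On $K$, we have $c^\pi+P^\pi U\le c^\pi+P^\pi V\le U$. On $\mathcal S\setminus K$, we have
$$c^{\pi_0}+P^{\pi_0}U\le\Lambda+c^{\pi_0}+P^{\pi_0}V^{\pi_0}=U.$$
By Lemma A.1, $\pi$ is proper and $V^\pi\le U\le V$. ∎

## Appendix B. Coverage by trajectories

*Proof of Lemma 5.2.* Set $d^\star_g=0$. On the vertex set $\{s:d^\star_s>0\}\cup\{g\}$, give each pair $x\ne y$ the conductance
$$w(x,y)=d^\star_xP^{\pi^\star}(y|x)+d^\star_yP^{\pi^\star}(x|y).$$
This network is connected because $\pi^\star$ is proper. Let $R$ be its effective resistance and $\mathcal E$ its energy (Lemma E.3). Every trajectory ends at $g$, so the triangle inequality and Foster's identity give
$$\mathbb E^{\pi^\star}\max_tR(s_t,g)\le\mathbb E^{\pi^\star}\sum_tR(s_t,s_{t+1})=\sum_{\{x,y\}}w(x,y)R(x,y)\le S.$$
Fix a vertex $x\ne g$ and write $h=h(x,\pi^\star(x))$. It suffices to prove $1/h\le4CR(x,g)$.

Let $\phi(y)$ be the probability that $\mu$, started at $y$, visits $x$. Under $\mu$, the process $\phi_t=\phi(s_t)$ is a supermartingale in $[0,1]$. Therefore
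$$\mathbb E_t(\phi_{t+1}-\phi_t)^2\le\mathbb E_t\phi_{t+1}^2-\phi_t^2+2(\phi_t-\mathbb E_t\phi_{t+1}).$$
Summing over $t$ and using $d^{\pi^\star}\le Cd^\mu$,
$$\mathcal E(\phi)=\mathbb E^{\pi^\star}\sum_t(\phi_{t+1}-\phi_t)^2\le C\,\mathbb E^{\mu}\sum_t(\phi_{t+1}-\phi_t)^2\le2C\phi(s_{\rm init}).$$
Since $\phi(x)-\phi(g)=1$, Lemma E.3 gives $1/\phi(s_{\rm init})\le2CR(x,g)$. The indicator of $x$ has energy at most $2d^\star_x$, so likewise $1/d^\mu_x\le C/d^\star_x\le2CR(x,g)$.

Let $q$ be the probability that $\mu$, started at $x$, ever plays $(x,\pi^\star(x))$. Then $h=q\,\phi(s_{\rm init})$. Each play is followed by another with probability at most $q$, so $(1-q)d^\mu_x\le h$. Hence
$$\frac1h=\frac qh+\frac{1-q}h\le\frac1{\phi(s_{\rm init})}+\frac1{d^\mu_x}\le4CR(x,g).\qquad∎$$

**Lemma B.1 (Counts).** *With probability at least $1-6SAe^{-\iota}$, every pair satisfies $m(s,a)\le N_2(s,a)$, and every pair with $h(s,a)\ge216\iota/n$ satisfies $m(s,a)\ge\min\{nd^\mu(s,a)/18,M\}$.*

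*Proof.* Fix a pair with $h=h(s,a)>0$. Write $d=d^\mu(s,a)$ and $n_1=\lfloor n/2\rfloor\ge n/3$. Let $X$ be the number of plays of the pair in one trajectory.

Given $X\ge1$, the Markov property makes $X$ geometric with mean $d/h$. Its $j$-th conditional moment is then at most $j!(d/h)^j$. So both $Y=hX/d$ and $Y=\mathbf 1\{X\ge1\}$ satisfy $\mathbb EY=h$ and $\mathbb EY^j\le j!\,h$.

Apply Lemma E.1 to the indicators in the first batch and to the scaled counts in both batches. Outside an event of probability $6e^{-\iota}$, all three sums are within $2\sqrt{n_1h\iota}+\iota$ of $n_1h$.

- If $n_1h<25\iota$, fewer than $36\iota$ first-batch trajectories contain the pair, so $m=0$.
- If $n_1h\ge25\iota$, the deviation is at most $n_1h/2$. Then $N_1,N_2\in[n_1d/2,3n_1d/2]$, so $N_2\ge\lceil N_1/3\rceil$.
- If moreover $h\ge216\iota/n$, at least $n_1h/2\ge36\iota$ first-batch trajectories contain the pair, and $N_1/3\ge nd/18$.

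A union bound over pairs finishes the proof. ∎

## Appendix C. Proofs of Theorems 3.1 and 3.2

Generate the second batch from independent i.i.d. sequences of outcomes, one sequence per pair, with each play consuming the next entry. Condition on the first batch, which fixes every $m(s,a)$. Each nonzero $m(s,a)$ is at least $4$.

Define $Q_{s,a}$ from the first $m(s,a)$ entries of its sequence, whether or not they are consumed. On the event of Lemma B.1, this agrees with Algorithm 1. Sections C.1 and C.2 do not use Assumption 2.3. They need only that $v$, $G$ and $V^\star$ lie in $[0,\widetilde B]$.

### C.1 Convergence and pessimism

Consider vectors with entries in $[0,5\Lambda-1]$, so that $z_i\in[0,5\Lambda]$. Where the second term attains the maximum in $Q_{s,a}$, the derivative in $z_i$ is $1/m$. Where the first term does, $\widehat\sigma\ge10\Lambda\sqrt\beta$, and the derivative is
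$$\frac1m\Big(1+\frac{2\sqrt\beta\,(z_i-\bar z)}{\widehat\sigma}\Big)\ge0.$$
Thus $Q_{s,a}$ and $\mathcal T$ are monotone.

Each $\Phi_s$ takes at most $2M+2$ values, all in $[0,2\Lambda]$. A totally ordered family of vectors with such entries has at most $S(2M+1)+1\le3SM$ members. So the iterates from $0$ increase to a fixed point $\bar V$ within $3SM$ sweeps. By induction on the iterates,
$$\mathcal TW\le W\quad\Longrightarrow\quad\bar V\le W.\tag{3}$$

**Lemma C.1.** *With probability at least $1-6S^2AMe^{-\iota}$, all pairs satisfy $c(s,a)+P_{s,a}\bar V\le Q_{s,a}(\bar V)$.*

*Proof.* Fix a pair with $m(s,a)>0$. For $q\ge0$, let $\mathcal T^q$ be $\mathcal T$ with $Q_{s,a}$ replaced by the constant $q$. Let $V^q$ be the limit of its iterates from $0$. The analogue of (3) holds for $\mathcal T^q$.

The family $\{V^q\}$ is independent of the outcomes of $(s,a)$. It is nondecreasing in $q$, so it has at most $3SM$ members. By Lemma E.2(1), the claimed inequality holds with every $V^q$ in place of $\bar V$, except with probability $6SMe^{-\iota}$.

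It remains to show that $\bar V$ belongs to this family. Take $q=Q_{s,a}(\bar V)$. Then $\mathcal T^q\bar V=\bar V$, so $V^q\le\bar V$. Consequently $Q_{s,a}(V^q)\le q$, and $\mathcal TV^q\le\mathcal T^qV^q=V^q$. Now (3) gives $\bar V\le V^q$. A union bound over pairs completes the proof. ∎

### C.2 An upper barrier

Let $\mathcal U$ be the set of states with $d^\star_s=0$ or $h(s,\pi^\star(s))<216\iota/n$. By Lemma 5.2 and Markov's inequality,
$$\mathbb P^{\pi^\star}(\text{visit }\mathcal U)\le864\,SC\iota/n.\tag{4}$$
Suppose the first batch satisfies the lower bounds on $m$ in Lemma B.1. For $s\in\mathcal S\setminus\mathcal U$, put
$$\beta_s=\frac{\iota}{m(s,\pi^\star(s))}\le\frac{18\iota}{nd^\mu_s}+\frac\iota M,\qquad \ell(s)=\min\Big\{1,\ \frac{4\sigma_s\sqrt{\beta_s}}{\Lambda}+84\beta_s\Big\}.\tag{5}$$
Set $\ell=1$ on $\mathcal U$ and $\ell(g)=0$. Let $\tau$ be the first time the trajectory is in $\mathcal U\cup\{g\}$, and define
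$$F_\eta(s)=\mathbb E^{\pi^\star}_s\sum_{t=0}^{\tau}(1-\eta)^{-(t+1)}\ell(s_t).$$

**Lemma C.2.** *With probability at least $1-2Se^{-\iota}$,*
$$\bar V(s_{\rm init})-V^\star(s_{\rm init})\le12\Lambda F_0(s_{\rm init})+6\Lambda/n.$$

*Proof.* Take $\eta=0$ if $\bar H=S$, and $\eta=1/(8rT)$ otherwise. Let $f=\min\{1,F_\eta\}$ and $\psi(t)=(3t-t^2)/2$. On $[0,1]$, the slope of $\psi$ lies in $[1/2,3/2]$, and $\psi(1)=1$. We will verify the hypothesis of (3) for
$$W=V^\star+\lambda\,\psi(f),\qquad\lambda\in[2\Lambda,4\Lambda].$$
Note that $W\le\widetilde B+4\Lambda\le5\Lambda-1$.

*Step 1: choice of $\lambda$.* Say that $s$ lies *in the gap* if
$$\Lambda+v(s)<W(s)<\Lambda+v(s)+G.$$
This forces $W(s)-V^\star(s)\ge\Lambda/2$, and hence $\psi(f(s))\ge1/8$. So the values of $\lambda$ that put $s$ in the gap have measure at most $8G$.

If $\bar H=S$, then $8GS<2\Lambda$, and we choose $\lambda$ so that no state lies in the gap. Otherwise take $\lambda=2\Lambda$. In both cases $W$ is independent of the second batch.

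*Step 2: one-step bound.* Fix $s\in\mathcal S$ with $f(s)<1$, and write $P=P_{s,\pi^\star(s)}$. Then $s\notin\mathcal U$ and $\ell(s)<1$. The definition of $F_\eta$ gives
$$(1-\eta)f(s)=\ell(s)+PF_\eta\ge\ell(s)+Pf.\tag{6}$$
Let $Z$ be the cost plus $W$ at the next state. Since $\psi$ is quadratic and $\frac32$-Lipschitz,
$$\mathbb EZ=V^\star(s)+\lambda\psi(Pf)-\tfrac\lambda2\mathrm{Var}_P(f),\qquad \mathrm{sd}(Z)\le\sigma_s+\tfrac{3\lambda}2\sqrt{\mathrm{Var}_P(f)}.$$
Rounding adds at most $\Lambda/M\le\Lambda\beta_s$. By Lemma E.2(2), except with probability $2e^{-\iota}$,
$$\mathrm{up}(Q_{s,\pi^\star(s)}(W))\le\mathbb EZ+4\,\mathrm{sd}(Z)\sqrt{\beta_s}+48\Lambda\beta_s.$$
Now use $6\sqrt{\beta_s\mathrm{Var}_P(f)}\le\frac12\mathrm{Var}_P(f)+18\beta_s$ and $\lambda\ge2\Lambda$. The variance of $f$ cancels, leaving
$$\mathrm{up}(Q_{s,\pi^\star(s)}(W))\le V^\star(s)+\lambda\big(\psi(Pf)+\ell(s)/2\big).$$
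By (6) and the slope bounds,
$$\psi(f(s))-\psi(Pf)\ge\tfrac12\big(\ell(s)+\eta f(s)\big)\ge\tfrac12\ell(s)+\tfrac\eta3\psi(f(s)).$$
Therefore
$$\mathrm{up}(Q_{s,\pi^\star(s)}(W))\le W(s)-\tfrac\eta3\big(W(s)-V^\star(s)\big).\tag{7}$$

*Step 3: $\mathcal TW\le W$.* The inequality is immediate wherever $W(s)\ge\Lambda+v(s)+G$. This includes all states with $f(s)=1$, because there $W(s)\ge2\Lambda$. At the remaining states (7) applies, and there are two cases.

- If $W(s)\le\Lambda+v(s)$, then (7) shows that no jump occurs and $(\mathcal TW)(s)\le W(s)$.
- If $s$ lies in the gap, then $\bar H=rT$ and $\eta\Lambda/6\ge G$. The right side of (7) is at most $W(s)-G<\Lambda+v(s)$, and the same conclusion follows.

By (3), $\bar V-V^\star\le\lambda\psi(f)\le6\Lambda F_\eta$.

*Step 4: $F_\eta(s_{\rm init})\le2F_0(s_{\rm init})+1/n$.* This is trivial for $\eta=0$. Otherwise $(1-\eta)^{4rT}\ge1/2$, so the terms with $t<4rT$ contribute at most $2F_0(s_{\rm init})$.

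For $4Tj\le t<4T(j+1)$, the weight is at most $2^{j+1}$. Applying Markov's inequality to successive blocks of length $4T$ gives $\mathbb P(s_t\ne g)\le4^{-j}$. The remaining terms thus total at most
$$4T\sum_{j\ge r}2^{1-j}=16T\,2^{-r}\le1/n.\qquad∎$$

### C.3 Completing the proofs

Lemmas B.1, C.1 and C.2 fail with total probability at most $8S^2AMe^{-\iota}=\delta$. Suppose they all hold. We have
$$F_0(s_{\rm init})\le\mathbb P^{\pi^\star}(\text{visit }\mathcal U)+\sum_{s\notin\mathcal U}d^\star_s\ell(s).$$
Insert (4) and (5), and use $\sum_sd^\star_s\le T$, $\sigma_s\le\widetilde B$ and $M=n^2T^2$. This gives
$$\Lambda F_0(s_{\rm init})\le4\sum_{s:\,d^\star_s>0}d^\star_s\sqrt{\frac{18\sigma_s^2\iota}{nd^\mu_s}}+\frac{4\widetilde B\sqrt\iota}n+(864+84\cdot19)\frac{\Lambda SC\iota}n.$$
So $\bar V(s_{\rm init})-V^\star(s_{\rm init})$ is bounded by the right side of (2).

For Theorem 3.1, Lemma C.1 shows that $\bar V$, $K$ and $\widehat\pi$ satisfy the hypotheses of Lemma 5.1. Hence $\widehat\pi$ is proper and $V^{\widehat\pi}\le\bar V$.

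For Theorem 3.2, Lemma C.1 makes the accumulated cost plus $\bar V(s_t)$ a nonnegative supermartingale until the trajectory leaves $K$. Positive costs make that time finite almost surely. On $\mathcal S\setminus K$ we have $\bar V=\Lambda\ge V^{\pi_0}$. So the switching policy also has value at most $\bar V$.

It remains to bound the sum in (2). Let $X=\sum_tc_t$ be the total cost of $\pi^\star$. The martingale differences $c_t+V^\star(s_{t+1})-V^\star(s_t)$ sum to $X-\mathbb EX$. Hence
$$\sum_sd^\star_s\sigma_s^2\le\mathbb EX^2=\mathbb E\sum_t\big(c_t^2+2c_tV^\star(s_{t+1})\big)\le3B^2.$$
By Cauchy–Schwarz, the sum in (2) is at most $B\sqrt{3SC\iota/n}$. ∎

## Appendix D. Proofs of the lower bounds

### D.1 The hard instances

If $G>0$, set $L=\lfloor H/3\rfloor$ and $b=G/4$. If $G=0$, set $L=b=1$. Define
$$u_j=\frac{\widetilde B}2+(j-1)b,\qquad J=\Big\lfloor\frac S{3D}\Big\rfloor,\qquad p=\min\Big\{1,\frac{u_LJC}{16u_1n}\Big\},$$
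$$\gamma=\frac{\min\{1,b\}}{12S},\qquad\xi=\frac b{u_1u_L},\qquad\varepsilon=\frac{\xi\gamma}{u_L}.$$
The hypotheses imply $u_1\ge2$, $b\le u_1$, $\xi\le1/2$, and
$$J\ge\frac S{6D},\qquad\frac{\widetilde B+GH}{24}\le u_L\le\widetilde BH.\tag{8}$$

The states are $s_{\rm init}$, a corridor $x_1,\dots,x_L$, and a lock with $D$ layers of $J$ states each. These number at most $S$. At any leftover state, every action costs $\gamma$ and leads to $g$. The actions are $0,1,2$, and any further actions copy action $0$.

An instance is indexed by a bit $\omega\in\{0,1\}$ and a key $\theta(y)\in\{1,2\}$ for each lock state $y$.

**Forward actions.** At $s_{\rm init}$ and in the corridor, actions $1$ and $2$ are identical and cost $\gamma$.

- From $s_{\rm init}$, they lead to $x_1$ with probability $p$, and otherwise to $g$.
- From $x_j$ with $j<L$, they lead to $x_{j+1}$ with probability $u_j/u_{j+1}$, and otherwise to $g$.
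- From $x_L$, they lead to a uniform state of the first layer.

**Action $0$ outside the lock.** For $j\ge2$, call $x_j$ a *toll* if $j+\omega$ is even, and an *exit* otherwise. Action $0$ behaves as follows, and leaves the state unchanged with the remaining probability.

| State | Cost | Move |
|---|---|---|
| $s_{\rm init}$ or $x_1$ | $1$ | to $g$ with probability $1/u_1$ |
| exit $x_j$ | $\varepsilon u_1$ | to $g$ with probability $\varepsilon$ |
| toll $x_j$ | $b/u_1$ | to $x_{j-1}$ with probability $1/u_1$ |

Exits are slow so that a policy cannot exploit them by mixing action $0$ with forward moves.

**The lock.** At $y$, action $\theta(y)$ costs $\gamma$ and leads to a uniform state of the next layer, or to $g$ from the last layer. Every other action is a *slip*: it costs $1$ and leads to $x_L$.

We now check the assumptions.

*Baseline.* Let $\pi_0$ always play $0$. Its value is $u_1$ at $s_{\rm init}$, at $x_1$ and at exits. No toll is preceded by a toll, so its value at tolls is $u_1+b$. In the lock, its value is $1+V^{\pi_0}(x_L)\le\widetilde B$.

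Take $v=u_1$ at $s_{\rm init}$ and in the corridor, $v=u_1+1$ in the lock, and $v=\gamma$ at leftover states. Assumption 2.3 then holds with the same inputs for all $(\omega,\theta)$.

*Optimal policy.* Let $\pi^\star$ play $\theta$ in the lock and $1$ elsewhere. It reaches $g$ within $1+L+D\le H$ steps, so its value $V$ is at most $\min\{1,b\}/12$.

The quantity $c(s,a)+P_{s,a}V-V(s)$ is positive for every action of cost $1$. For action $0$, it equals $\varepsilon(u_1-V(x_j))$ at an exit and $(b+V(x_{j-1})-V(x_j))/u_1$ at a toll. Both are positive. For the remaining actions it is zero. Thus $\pi^\star$ is optimal by Lemma A.1(2).

*Behavior policy.* Let $\mu=\pi^\star$ except at $s_{\rm init}$. There it mixes actions $0$ and $1$ so that action $1$ is eventually played with probability $1/C$. Then $\mu$ is proper and $d^\mu_s=d^\star_s/C$. Also $d^\mu(s_{\rm init},0)=(1-1/C)u_1$, which gives $d^{\pi_0}\le2d^\mu$ when $C\ge2$.

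### D.2 The cost of a stationary policy

Fix a stationary policy $\pi$, and let $\alpha_j=\pi(\{1,2\}\mid x_j)$. Let $k$ be the least $j$ with $\alpha_j\le\xi$, and set $k=\infty$ if there is none. The probability that $\pi$ passes the lock in one attempt is
$$\rho=\prod_{i=1}^D\Big(\frac1J\sum_{y\in\text{layer }i}\pi(\theta(y)\mid y)\Big).$$

**Lemma D.1.** *We have $\mathrm{err}(\pi)\ge pu_1/4$ in each of the following cases:*

*(a) $k=1$, or $k<\infty$ and $x_k$ is a toll;*

*(b) $k=\infty$ and $\rho\le1/u_L$.*

*Proof.* Set $F(s_{\rm init})=\gamma+pu_1/3$, and $F(x_j)=u_j/3$ for $j\le\min\{k,L\}$. In case (b), set
$$F(y)=(1+u_L/3)\,\mathbb P_y^\pi(\text{a slip occurs before }g)$$
in the lock. Set $F=0$ everywhere else.

Let $\Delta(s,a)=c(s,a)+P_{s,a}F-F(s)$. We claim that its average under $\pi$ is nonnegative at every state. This is clear where $F=0$. In the lock in case (b), the average equals $\gamma\,\pi(\theta(y)\mid y)\ge0$. The other values are as follows.

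| State and action | $\Delta$ |
|---|---|
| $s_{\rm init}$, forward | $0$ |
| $s_{\rm init}$, action $0$ | $1-F(s_{\rm init})/u_1\ge0$ |
| $x_j$ with $j<\min\{k,L\}$, forward | $\gamma$ |
| $x_L$ in case (b), forward | $\gamma+1-\rho(1+u_L/3)\ge\gamma$ |
| $x_k$ in case (a), forward | at least $-u_L/3$ |
| $x_1$, action $0$ | $2/3\ge2b/(3u_1)$ |
| toll $x_j$ with $j\le k$, action $0$ | $2b/(3u_1)$ |
| exit $x_j$ with $j<k$, action $0$ | at least $-\varepsilon u_L/3$ |

At $x_j$ with $j<k$ we have $\alpha_j>\xi$, so the average is at least $\xi\gamma-\varepsilon u_L/3\ge0$. At $x_k$ in case (a) we have $\alpha_k\le\xi\le1/2$, so the average is at least
$$\frac12\cdot\frac{2b}{3u_1}-\frac{\xi u_L}3=0.$$
This proves the claim, and Lemma A.1(2) gives $V^\pi\ge F$. Since $V^\star(s_{\rm init})\le\gamma+p/12$, the error is at least $p(u_1/3-1/12)\ge pu_1/4$. ∎

### D.3 Proof of Theorem 4.1

Draw $\omega$ and all keys independently and uniformly. Apply the definitions of Section D.2 to the learner's output.

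Let $N$ be the number of logged trajectories that enter the lock. Then
$$\mathbb EN=\frac{npu_1}{Cu_L}\le\frac J{16},$$
so $\mathbb P(N>J/2)\le1/8$. Each such trajectory visits one state per layer.

Condition on the data and on the learner's random seed. The likelihood does not involve the keys of unvisited states, so these remain independent and uniform. The factors of $\rho$ are therefore conditionally independent. When $N\le J/2$, each has conditional mean at most $3/4$. Markov's inequality, (8) and the choice of $D$ give
$$\mathbb P(\rho>1/u_L)\le\tfrac18+u_L(3/4)^D\le\tfrac14.$$

The behavior policy never plays action $0$ in the corridor. Hence $\omega$ is independent of $(\theta,\widehat\pi)$, and so of $(k,\rho)$. Given $(k,\rho)$ with $2\le k\le L$, the state $x_k$ is a toll with probability $1/2$.

Lemma D.1 thus applies with probability at least $\frac34\cdot\frac12=\frac38$. By averaging, the same holds for some fixed $(\omega,\theta)$. Finally, (8) gives
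$$\frac{pu_1}4=\min\Big\{\frac{\widetilde B}8,\frac{u_LJC}{64n}\Big\}\ge\min\Big\{\frac{\widetilde B}8,\frac{(\widetilde B+GH)SC}{9216\,Dn}\Big\}.\qquad∎$$

### D.4 Proof of Corollary 4.2

For the upper bound, use Theorem 3.1, or return $\pi_0$ when that bound exceeds $\widetilde B$.

For the lower bound, Theorem 4.1 leaves only the term $B\min\{1,\sqrt{SC/n}\}$ to be supplied. This term is due to Yin et al. (2022, Theorem 5.1). We adapt their construction to include a baseline.

Let all costs equal $1$, and let $J=S-2$. From $s_{\rm init}$, move to a uniform state among $x_1,\dots,x_J$. A waiting state $y$ leads to $g$ with probability $2/B$ and otherwise stays.

At $x_j$, a hidden action $\theta_j\in\{1,2\}$ leads to $y$ with probability $\frac12-\zeta$. The other action in $\{1,2\}$ does so with probability $\frac12+\zeta$, and action $0$ does so surely. The remaining probability goes to $g$. Take $\zeta=\frac18\min\{1,\sqrt{JC/n}\}$.

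Every policy has value and hitting time at most $2+B/2\le B$. The baseline plays $0$, and $v=V^{\pi_0}$ does not depend on $\theta$. At each $x_j$, let $\mu$ play actions $1$ and $2$ with probability $1/C$ each, and action $0$ otherwise. Elsewhere $\mu$ and $\pi^\star$ play $1$. Assumptions 2.1–2.3 hold.

Flipping one $\theta_j$ changes the law of the data by Kullback–Leibler divergence at most $32n\zeta^2/(JC)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\theta$, the variable
$$X=\frac1J\sum_j\big(1-\widehat\pi(\theta_j\mid x_j)\big)\in[0,1]$$
therefore has mean at least $1/4$. It follows that $\mathbb P(X\ge1/8)\ge1/7>0.1$. Since $\mathrm{err}(\widehat\pi)\ge\zeta BX$, the proof is complete. ∎

## Appendix E. Technical lemmas

**Lemma E.1** (Bernstein's inequality; a case of Boucheron et al., 2013, Theorem 2.10). *Let $Y_1,\dots,Y_N\ge0$ be i.i.d. with $\mathbb EY=h$ and $\mathbb EY^j\le j!\,h$ for all $j\ge2$. With probability at least $1-2e^{-\iota}$,*
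$$\Big|\sum_iY_i-Nh\Big|\le2\sqrt{Nh\iota}+\iota.$$

**Lemma E.2** (Maurer and Pontil, 2009, Theorems 3, 4 and 10, simplified using $m-1\ge m/2$). *Consider $m\ge2$ i.i.d. copies of $Z\in[0,\kappa]$, with empirical mean $\bar z$ and empirical variance $\widehat\sigma^2=\frac1m\sum_i(z_i-\bar z)^2$. Put $\beta=\iota/m$. Each of the following holds with probability at least $1-2e^{-\iota}$:*

1. $\mathbb EZ\le\bar z+2\widehat\sigma\sqrt\beta+5\kappa\beta$.
2. $\bar z\le\mathbb EZ+\mathrm{sd}(Z)\sqrt{2\beta}+\kappa\beta/3$ *and* $\widehat\sigma\le\mathrm{sd}(Z)+2\kappa\sqrt\beta$.

**Lemma E.3** (Electrical networks; see Lyons and Peres, 2016, Chapters 2 and 4). *Consider a connected network on $N$ vertices with conductances $w$ and effective resistance $R$. Let $\mathcal E(\phi)=\sum_{\{x,y\}}w(x,y)(\phi(x)-\phi(y))^2$. Then:*

1. *$R$ is a metric.*
2. *$(\phi(x)-\phi(y))^2\le R(x,y)\,\mathcal E(\phi)$ for all $\phi,x,y$ (Dirichlet's principle).*
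3. *$\sum_{\{x,y\}}w(x,y)R(x,y)=N-1$ (Foster's identity).*
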